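# Almost everywhere smoothness between lower-$C^1$ and lower-$C^2$ functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $0<\alpha<1$ and let $\eta$ be a concave modulus. We prove that all lower-$C^{1,\alpha}$ functions on $\mathbb R^n$ have a first order Taylor remainder $O(\|u\|\,\eta(\|u\|))$ at almost every point if and only if $\int_0^1\eta(t)^{-1/\alpha}dt<\infty$. The order $1+\alpha$ may fail almost everywhere, although it is always attained on a set of Hausdorff dimension $n$. The same test governs Lusin approximation by $C^{1,\eta}$ functions and the $C^{1,\eta}$-rectifiability of the singular sets of dimension $1,\dots,n-1$. We obtain the exact test for every concave modulus in place of $t^\alpha$. The pointwise estimates and the rectifiability also hold for hypomonotone operators that are not subdifferentials.

**Key words** Lower-$C^{1,\alpha}$ function, hypomonotone operator, Alexandrov theorem, Lusin property, singular set.

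**AMS Subject Classification** *Primary* 26B25; *Secondary* 28A75, 47H05, 49J52.

## 1 Introduction

Throughout, $U$ is a nonempty open subset of $\mathbb R^n$. Given $0<\alpha\le1$, Daniilidis and Malick [9] call $f:U\to\mathbb R$ lower-$C^{1,\alpha}$ (briefly, $LC^{1,\alpha}$) when it is locally the maximum of a compact family of functions with uniformly $\alpha$-Hölder gradients. They prove that these are the locally Lipschitz functions which satisfy locally, for some $\sigma>0$,
$$f(x+u)\ge f(x)+\langle x^*,u\rangle-\sigma\|u\|^{1+\alpha},\qquad x^*\in\partial f(x),\tag{1}$$
where $\partial f$ is the Clarke subdifferential. These classes lie between the lower-$C^1$ functions of Spingarn [20] and the lower-$C^2$ functions of Rockafellar [19], which correspond to $\alpha=1$.

Inequality (1) bounds the Taylor remainder from below only. For $\alpha=1$, the bound from above follows at almost every point. Indeed, an $LC^2$ function is locally convex up to a quadratic, so that:

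- it is twice differentiable almost everywhere (Alexandrov [4]; see Mignot [16] for monotone operators);
- it coincides with a $C^2$ function outside a set of arbitrarily small measure, and its singular sets are $C^2$-rectifiable (Alberti [1]; see [5] for Lusin approximation preserving convexity).

For $\alpha<1$, the singular sets are countably rectifiable (Alberti, Ambrosio and Cannarsa [3]). More precisely, they are covered by surfaces described by differences of semiconvex functions (Duda and Zajíček [10]). On the line, such differences are characterized in [14]. To our knowledge, the order of smoothness that holds almost everywhere has not been studied.

In this paper we determine that order. One would expect $1+\alpha$, but this is false for every $0<\alpha<1$. For a concave modulus $\eta$, the expansion
$$f(x+u)=f(x)+\langle\nabla f(x),u\rangle+O\big(\|u\|\,\eta(\|u\|)\big)\qquad(u\to0)\tag{2}$$
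holds almost everywhere for every $f\in LC^{1,\alpha}$ if and only if
$$\int_0^1\frac{dt}{\eta(t)^{1/\alpha}}<\infty.\tag{3}$$
Thus the remainder $\|u\|^{1+\alpha}\ln^\gamma(1/\|u\|)$ is guaranteed exactly when $\gamma>\alpha$. Condition (3) also decides the Lusin property and the rectifiability of class $C^{1,\eta}$ (Theorem 16). On the other hand, the order $1+\alpha$ is always attained on a set of Hausdorff dimension $n$ (Theorem 10).

We work with an arbitrary concave modulus $\omega$ in place of $t^\alpha$. This shows that the loss of smoothness disappears at both ends of the scale: there is none for $\omega(t)=t$, and none for $\omega(t)=1/\ln(1/t)$. The main tool is a packing inequality for almost monotone operators (Theorem 7).

**Remark 1 (related ideas)** Series tests for almost everywhere smoothness go back to Oskolkov [18], who treated functions of one variable with a prescribed integral modulus of continuity. The doubly lacunary sequences of Subsection 3.4 are his device. Theorem 7 is a counterpart of the $BV$ estimate for monotone operators in [2]. The points found in Theorem 10 are analogous to the slow points of Brownian motion [13].

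## 2 Prerequisites and definitions

We write $B(x,t)$ and $B[x,t]$ for open and closed balls, $|E|$ for Lebesgue outer measure, and $\mathcal H^d$ for Hausdorff measure.

A *modulus* is a concave increasing bijection $\omega$ of $[0,\infty)$, normalized by $\omega(1)=1$. In particular $\omega(t)/t$ is nonincreasing, and $\omega(t)\ge t$ on $[0,1]$. In examples we specify a modulus only near $0$ and up to a constant factor. The letters $\omega$ and $\eta$ always denote moduli. A $C^1$ map is of class $C^{1,\eta}$ if its derivative admits, locally, a multiple of $\eta$ as a modulus of continuity.

**Definition 2 ($\omega$-weak convexity, $\omega$-hypomonotonicity)** A locally Lipschitz function $f:U\to\mathbb R$ is *$\omega$-weakly convex* if around each point of $U$ there is a ball on which, for some $\sigma>0$ and all $t\in[0,1]$,
$$f(tx+(1-t)y)\le tf(x)+(1-t)f(y)+\sigma t(1-t)\|x-y\|\,\omega(\|x-y\|).\tag{4}$$
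An operator $T:U\rightrightarrows\mathbb R^n$ is *$\omega$-hypomonotone* if it has nonempty values and around each point there is a ball on which, for some $\sigma>0$,
$$\langle q-p,y-x\rangle\ge-\sigma\|y-x\|\,\omega(\|y-x\|),\qquad p\in T(x),\ q\in T(y).\tag{5}$$

For $\omega(t)=t^\alpha$ these functions are the $LC^{1,\alpha}$ functions [9, Theorem 8]. For any $\omega$, passing to difference quotients in (4), as in [9, Theorem 7], gives
$$f(y)\ge f(x)+\langle x^*,y-x\rangle-\sigma\|y-x\|\,\omega(\|y-x\|),\qquad x^*\in\partial f(x).\tag{6}$$
Hence $\partial f$ is $\omega$-hypomonotone. Conversely, (6) applied at the point $tx+(1-t)y$ gives (4) with constant $2\sigma$.

**Definition 3 (calmness, singular sets)** Set $\operatorname{osc}_T(x,t)=\operatorname{diam}T(B[x,t])$. We say that $T$ is *$\eta$-calm* at $x$ if $\operatorname{osc}_T(x,t)=O(\eta(t))$ as $t\to0$. For $1\le d\le n-1$, the $d$-th *singular set* of $T$ is
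$$\Sigma_d(T)=\{x\in U:\ \dim\operatorname{aff}T(x)\ge n-d\}.$$
It is *$C^{1,\eta}$-rectifiable* if it is covered, up to an $\mathcal H^d$-null set, by countably many $d$-dimensional $C^{1,\eta}$ submanifolds.

By Lebourg's mean value theorem, (2) holds at every point where $\partial f$ is $\eta$-calm.

We attach to $\omega$ the numbers
$$r_k=\max\{r\in[0,1]:\ \omega(r)\ge2^kr\},\qquad s_k=\omega(r_k)=2^kr_k\qquad(k\ge0).$$
Then $r_0=1$ and $s_{k+1}\le s_k$, so $r_{k+1}\le r_k/2$ and $s_k\to0$. Moreover,
$$2^kt\le\omega(t)\le s_k\quad\text{if }0\le t\le r_k,\qquad\quad\omega(t)<2^kt\quad\text{if }r_k<t\le1.\tag{7}$$
Some $r_k$ vanishes exactly when $\omega(t)=O(t)$, which is the $LC^2$ case.

**Definition 4 (admissible modulus)** We say that $\eta$ is *admissible for $\omega$* if, for some $c>0$,
$$\sum_{k:\ r_k>0}\frac{\eta^{-1}(c\,s_k)}{r_k}<\infty.\tag{8}$$

**Lemma 5** *(a) If $\eta$ is admissible for $\omega$, then $\omega\le C\eta$ on $[0,1]$ for some $C$.*

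*(b) If $\omega(t)=t^\alpha$ with $0<\alpha<1$, then $\eta$ is admissible if and only if (3) holds.*

**Proof.** Put $\tau_k=\eta^{-1}(cs_k)$.

(a) If some $r_k$ vanishes, then $\omega(t)\le2^kt\le2^k\eta(t)$ on $[0,1]$. Otherwise $\tau_k\le r_k$ for large $k$, that is, $\eta(r_k)\ge c2^kr_k$. For $r_{k+1}<t\le r_k$, concavity and (7) then give $\eta(t)\ge c2^kt\ge c\,\omega(t)/2$.

(b) Here $r_k=2^{-k/(1-\alpha)}$, and $t\le\tau_k$ means $r_k\ge(\eta(t)/c)^{1/\alpha}$. We have
$$\sum_k\frac{\tau_k}{r_k}=\int_0^{\tau_0}\sum_{k:\ t\le\tau_k}\frac1{r_k}\,dt,$$
and the inner geometric sum is comparable to $\eta(t)^{-1/\alpha}$. $\square$

We shall use two known results.

- **(W)** (Whitney–Glaeser [12]) Let $D\subset\mathbb R^d$ be bounded, and let $\varphi:D\to\mathbb R$ and $G:D\to\mathbb R^d$. Suppose that, for all $u,u'\in D$,
$$\|G(u')-G(u)\|\le C\eta(\|u'-u\|),\qquad|\varphi(u')-\varphi(u)-\langle G(u),u'-u\rangle|\le C\|u'-u\|\,\eta(\|u'-u\|).$$
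Then $\varphi$ extends to a $C^{1,\eta}$ function on $\mathbb R^d$.
- **(S)** ([8, Theorem 2.1.7] and [15]) If a real function $g$ and its opposite both satisfy (4) on an open ball, with $\eta$ in place of $\omega$, then $g$ is $C^{1,\eta}$ there.

## 3 Main results

Subsection 3.1 contains the packing inequality. We derive the pointwise results from it in Subsection 3.2, and the Lusin and rectifiability theorems in Subsection 3.3. In Subsection 3.4 we show that admissibility is necessary.

### 3.1 A packing inequality

For $\varepsilon\ge0$, an operator $S$ is called *$\varepsilon$-monotone* if $\langle q-p,y-x\rangle\ge-\varepsilon\|y-x\|$ whenever $p\in S(x)$ and $q\in S(y)$. Let $\mathcal E=\{\pm e_1,\dots,\pm e_n\}$, where $(e_j)$ is the canonical basis.

**Lemma 6** *Let $S$ be $\varepsilon$-monotone, $w,b\in\mathbb R^n$, $t>0$ and $h=4\sqrt n\,t$. If $S(w+he)$ meets $B[b,m]$ for every $e\in\mathcal E$, then $S(B[w,2t])\subset B[b,3\sqrt n(m+\varepsilon)]$.*

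**Proof.** Let $x\in B[w,2t]$ and $p\in S(x)$. Choose $e\in\mathcal E$ with $\langle p-b,e\rangle\ge\|p-b\|/\sqrt n$. Put $z=w+he$ and take $q\in S(z)\cap B[b,m]$. Then
$$2t\|p-b\|\le\langle p-b,z-x\rangle=\langle p-q,z-x\rangle+\langle q-b,z-x\rangle\le(\varepsilon+m)\,6\sqrt n\,t.\qquad\square$$

In particular, $\omega$-hypomonotone operators are locally bounded.

**Theorem 7 (packing inequality)** *There is a constant $K\ge1$, depending only on $n$, with the following property. Let $S$ be $\varepsilon$-monotone with nonempty values on a closed ball $B$ of radius $\rho$, and let $\operatorname{diam}S(B)\le M$. If the balls $B[x_i,Kt_i]\subset B$ are pairwise disjoint and $M_i:=\operatorname{osc}_S(x_i,t_i)>K\varepsilon$ for all $i$, then*
$$\sum_iM_i\,t_i^{\,n-1}\le KM\rho^{\,n-1}.$$

**Proof.** We may assume that the family is finite and, by scaling, that $\rho=M=1$. Closing the graph of $S$ preserves the hypotheses and does not decrease $M_i$, so we may also assume that the graph is compact.

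Let $\kappa=1/(1200n)$ and $K\ge2/\kappa$, so that $\kappa M_i>2\varepsilon$. The constants $C$ below depend only on $n$, and not on $K$. Set
$$B_i=B[x_i,t_i],\qquad B_i^*=B[x_i,5\sqrt n\,t_i],\qquad h_i=4\sqrt n\,t_i.$$
We show that near each point of $B_i$ the operator either stretches a segment or rotates a triangle. We then count stretched segments along lines and rotated triangles along planes.

*Step 1: the alternative.* Fix $w\in B_i$. For $e\in\mathcal E\cup\{0\}$ put $z_e=w+h_ie\in B_i^*$ and pick $p_e\in S(z_e)$. Let
$$m=\max_{e,e'\in\mathcal E}\langle p_e-p_0,e'\rangle.$$
Lemma 6 gives $M_i\le6nm+6\sqrt n\,\varepsilon$, whence $m\ge M_i/(12n)=100\kappa M_i$. The first possibility is that
$$\langle p_{a'}-p_a,z_{a'}-z_a\rangle\ge\tfrac m{100}\|z_{a'}-z_a\|\quad\text{for some }a\ne a'\text{ in }\mathcal E\cup\{0\}.\tag{9}$$

Suppose that (9) fails. Since $\varepsilon<m/100$, we then have $|\langle p_{a'}-p_a,z_{a'}-z_a\rangle|\le\frac m{100}\|z_{a'}-z_a\|$ for all $a,a'$. Let $e,e'$ attain the maximum $m$. The pair $(0,e)$ shows that $e'\ne\pm e$. Let $P$ be the plane spanned by $e$ and $e'$, and write the projections of $p_e-p_0$ and $p_{e'}-p_0$ on $P$ as $(\xi,m)$ and $(\zeta,\xi')$ in the basis $(e,e')$. The pairs $(0,e)$, $(0,e')$ and $(e,e')$ give
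$$|\xi|\le\tfrac m{100},\qquad|\xi'|\le\tfrac m{100},\qquad|\xi+\xi'-\zeta-m|\le\tfrac{\sqrt2\,m}{100}.$$
So the two projections are within $0.04m$ of $(0,m)$ and $(-m,0)$ respectively. The triangle with vertices $(0,0)$, $(0,m)$, $(-m,0)$ has inradius greater than $0.29m$. Comparing support functions, we obtain the second possibility:

$(*)$ for some $m\ge100\kappa M_i$, there are three points of the graph over $B[w,h_i]\cap(w+P)$ whose values, projected on $P$, span a triangle of diameter at most $2m$ containing a disc of radius $m/4$.

For a coordinate plane $P$, let $Y_i^P$ be the set of $w\in B_i$ satisfying $(*)$. Let $v$ range over the finitely many unit vectors $(a'-a)/\|a'-a\|$. Let $X_i^v$ be the set of $z\in B_i^*$ for which there exist $z'\in B_i^*\cap(z+[0,\infty)v)$, $p\in S(z)$ and $p'\in S(z')$ with $\langle p'-p,v\rangle\ge\kappa M_i$. All these sets are compact. In case (9), the point $w+h_ia$ belongs to some $X_i^v$. Therefore
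$$|B_i|\le(2n+1)\sum_v|X_i^v|+\sum_P|Y_i^P|.\tag{10}$$

*Step 2: lines.* Fix a line parallel to $v$, and consider the indices $i$ for which it meets $X_i^v$. They provide disjoint, possibly degenerate, segments of the line. Across the $i$-th segment the $v$-component of the chosen values increases by at least $\kappa M_i$. Between consecutive segments it decreases by at most $\varepsilon$. Hence $\sum(\kappa M_i-\varepsilon)\le1$, and so $\sum M_i\le2/\kappa$. The line meets $X_i^v$ in a set of length at most $10\sqrt n\,t_i$, so Fubini's theorem yields
$$\sum_iM_i\,t_i^{-1}|X_i^v|\le C.\tag{11}$$

*Step 3: planes.* Fix a plane $\Pi$ parallel to $P$, and consider the indices $i$ for which there is a point $w_i\in\Pi\cap Y_i^P$. Let $m_i$ be the number and $b_i\in P$ the centre of the disc given by $(*)$. We claim that
$$\|b_i-b_j\|\ge(m_i+m_j)/8\qquad(i\ne j).$$

Suppose not. Put $\mu=m_i+m_j$, $R=\|w_j-w_i\|$ and $\nu=(w_j-w_i)/R\in P$. Since $R\ge(K-1)(t_i+t_j)$, we have $h_i+h_j\le R/100$. Among the three graph points attached to $i$, and among those attached to $j$, choose $(z,p)$ and $(z',p')$ with
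$$\langle p-b_i,\nu\rangle\ge m_i/4,\qquad\langle p'-b_j,\nu\rangle\le-m_j/4.$$
Then $\langle p'-p,\nu\rangle\le-\mu/8$, and the projection of $p'-p$ on $P$ has norm at most $3\mu$. The vector $z'-z$ lies in $P$, within $R/100$ of $R\nu$. Thus
$$-2\varepsilon R\le\langle p'-p,z'-z\rangle\le-\frac{\mu R}8+\frac{3\mu R}{100}\le-\frac{\mu R}{12}.$$
This contradicts $\mu>200\varepsilon$ and proves the claim.

The open discs of centres $b_i$ and radii $m_i/8$ are therefore disjoint. They lie in the projection of $\operatorname{co}S(B)$, so $\sum M_i^2\le C$. The discs $\Pi\cap B[w_i,t_i]$ are disjoint and lie in $B$, so $\sum t_i^2\le1$. By the Cauchy–Schwarz inequality, $\sum M_it_i\le C$. Since $\Pi\cap Y_i^P$ has area at most $\pi t_i^2$, Fubini's theorem yields
$$\sum_iM_i\,t_i^{-1}|Y_i^P|\le C.\tag{12}$$

By (10), (11) and (12), $\sum_iM_it_i^{n-1}\le C$. It remains to take $K\ge C$. $\square$

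From now on $K$ denotes this constant.

**Corollary 8 (maximal inequality)** *Let $T$ be bounded with nonempty values on $B=B[x_0,2\rho]$, where $4\rho\le1$, and let it satisfy (5) on $B$ with $\sigma=1$. Put $M=\operatorname{diam}T(B)$. For $k\ge0$ and $\lambda>0$, let $E(k,\lambda)$ be the set of $x\in B[x_0,\rho]$ such that $\operatorname{osc}_T(x,t)>Ks_k+\lambda t$ for some $t\in(0,\rho]$. Then*
$$|E(k,\lambda)|\le C_n\,\frac{2^k+M/\rho}{\lambda}\,\rho^n.$$

**Proof.** We may assume $\lambda\ge4\cdot2^k$ and $\lambda\ge KM/\rho$, since otherwise the estimate is trivial. By (7), $\omega(t)\le s_k+2^kt$ on $[0,1]$. Hence $S=T+2^kI$ is $s_k$-monotone on $B$, and $\operatorname{diam}S(B)\le M+4\cdot2^k\rho$.

Let $x\in E(k,\lambda)$, with corresponding radius $t$. Then $\lambda t<M$, so $B[x,Kt]\subset B$. Moreover $\operatorname{osc}_S(x,t)>Ks_k+\lambda t/2$. Vitali's covering lemma provides disjoint balls $B[x_i,Kt_i]$ of this kind whose fivefold enlargements cover $E(k,\lambda)$. By Theorem 7,
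$$\frac\lambda2\sum_it_i^n\le K(M+4\cdot2^k\rho)(2\rho)^{n-1},$$
and the estimate follows. $\square$

After division by a constant, an $\omega$-hypomonotone operator satisfies the hypotheses of Corollary 8 near any given point. We use this reduction without further mention.

### 3.2 Pointwise smoothness

**Theorem 9 (almost everywhere calmness)** *If $\eta$ is admissible for $\omega$, then every $\omega$-hypomonotone operator on $U$ is $\eta$-calm almost everywhere. In particular, every $\omega$-weakly convex function satisfies (2) almost everywhere.*

**Proof.** We work in the setting of Corollary 8. If some $r_k$ vanishes, then $s_k=0$. Letting $\lambda\to\infty$ gives $\operatorname{osc}_T(x,t)=O(t)=O(\eta(t))$ for almost all $x$.

Otherwise, take $c$ as in (8), and put $\tau_k=\eta^{-1}(cs_k)$ and $E_k=E(k+1,s_k/\tau_k)$. With $C$ independent of $k$, we have
$$|E_k|\le C\,2^k\tau_k/s_k=C\,\tau_k/r_k.$$
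By the Borel–Cantelli lemma, almost every $x\in B[x_0,\rho]$ lies in only finitely many $E_k$. For such $x$, for large $k$ and for $\tau_{k+1}<t\le\tau_k$,
$$\operatorname{osc}_T(x,t)\le Ks_{k+1}+\frac{s_k}{\tau_k}\,t=\frac Kc\,\eta(\tau_{k+1})+\frac{\eta(\tau_k)}{c\,\tau_k}\,t\le\frac{K+1}c\,\eta(t).\qquad\square$$

The modulus $\omega$ need not be admissible for itself. Nevertheless, there are always many points where nothing is lost.

**Theorem 10 (points without loss)** *For every modulus $\omega$ and every $\omega$-hypomonotone operator $T$ on $U$, the set of points where $T$ is $\omega$-calm has Hausdorff dimension $n$ in every ball contained in $U$.*

**Proof.** If some $r_k$ vanishes, Theorem 9 applies with $\eta=\omega$. So assume that all $r_k$ are positive.

Let $N=2^m$ and $k_j=k_0+jm$, where the integers $k_0$ and $m$ are chosen below. Let $\rho_j\in[r_{k_j},2r_{k_j})$ be the diameter of a dyadic cube. The ratio $\rho_{j+1}/\rho_j$ is a power of $2$ smaller than $2/N$, so it is at most $1/N$. Call a closed dyadic cube $Q$ of diameter $\rho_j$ and centre $x_Q$ *good* if
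$$\operatorname{osc}_T(x_Q,2\rho_j)\le N2^{k_j}\rho_j.$$
Fix $k_0$ and a dyadic cube $Q_0$ of diameter $\rho_0$ such that $B[x_{Q_0},2\rho_0]$ lies in the given ball and Corollary 8 applies to it. For all large $m$, the cube $Q_0$ is good and $N\ge4K$.

Let $Q\subset Q_0$ be good, of diameter $\rho_j$. Apply Corollary 8 on $B[x_Q,2\rho_j]$ with $k=k_{j+1}$ and $\lambda=N2^k/4$. Since $M/\rho_j\le2^k$, the exceptional set has measure at most $8C_n\rho_j^n/N$. This is at most $|Q|/2$ if $m$ is large. Hence at least half of the dyadic subcubes of $Q$ of diameter $\rho_{j+1}$ contain a point $x$ such that
$$\operatorname{osc}_T(x,t)\le2^{k_{j+1}}\big(K\rho_{j+1}+Nt/4\big)\qquad(0<t\le\rho_j).\tag{13}$$
Here we used $s_k=2^kr_k\le2^k\rho_{j+1}$. We retain these subcubes. Taking $t=3\rho_{j+1}$ in (13) shows that they are good. Iterating from $Q_0$, we obtain a compact limit set $F$.

Let $y\in F$ and $\rho_{j+1}/2<t\le\rho_j/2$. Some $x$ with $\|x-y\|\le\rho_{j+1}$ satisfies (13), and $t+\rho_{j+1}\le\min\{3t,\rho_j\}$. Since $t<r_{k_j}$, (7) gives
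$$\operatorname{osc}_T(y,t)\le2^{k_{j+1}}(2K+3N/4)\,t\le2N^2\,2^{k_j}t\le2N^2\omega(t).$$
So $T$ is $\omega$-calm on $F$.

Finally, distribute a unit mass on $F$ by sharing the mass of each cube equally among its retained subcubes. A retained cube of diameter $\rho_j$ receives at most $2^j(\rho_j/\rho_0)^n$. A ball of radius $t\in[\rho_{j+1},\rho_j]$ therefore has mass at most $C2^jt^n\le C't^{\,n-1/m}$, because $t\le\rho_02^{-jm}$. By the mass distribution principle, $\dim F\ge n-1/m$. Now let $m\to\infty$. $\square$

### 3.3 Lusin approximation and singular sets

In the next result the approximating function keeps the one-sided modulus $\omega$. The envelope used in the proof is a version, with two moduli, of a construction of Azagra and Mudarra [6].

**Theorem 11 (Lusin property)** *Let $\eta$ be admissible for $\omega$, let $f$ be $\omega$-weakly convex on $U$, and let $\delta>0$. Then there is an $\omega$-weakly convex function $g\in C^{1,\eta}(U)$ with $|\{f\ne g\}|<\delta$.*

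**Proof.** We first work on a ball $B=B(x_0,2\rho)$ on which $f$ is $L$-Lipschitz and satisfies (6). Let $Z_N$ be the set of points $x\in B[x_0,\rho]$ at which $f$ has a tangent affine function $\ell_x$ satisfying
$$|f(y)-\ell_x(y)|\le N\|y-x\|\,\eta(\|y-x\|)\qquad(y\in B).$$
These sets are closed and increase with $N$. By Theorem 9, their union has full measure in $B[x_0,\rho]$. Fix $N\ge6L/\eta(\rho)$ so large that $Z=Z_N$ is nonempty and $|B[x_0,\rho]\setminus Z|<\delta$.

Put $\Phi_\omega(z)=2\int_0^{\|z\|}\omega$. Concavity of $\omega$ gives $\Phi_\omega(z)\ge\|z\|\,\omega(\|z\|)$, and shows that $\nabla\Phi_\omega(z)=2\omega(\|z\|)z/\|z\|$ has modulus of continuity $6\omega$. So $-\Phi_\omega$ satisfies (4) on $\mathbb R^n$ with constant $12$. Define, on $\mathbb R^n$,
$$f_-=\sup_{x\in Z}\big(\ell_x-\sigma\Phi_\omega(\cdot-x)\big),\qquad f_+=\inf_{x\in Z}\big(\ell_x+N\Phi_\eta(\cdot-x)\big).$$
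Then $f_-$ satisfies (4) with constant $12\sigma$, and $-f_+$ satisfies (4) with modulus $\eta$ and constant $12N$. On $B$ we have $f_-\le f\le f_+$, with equality on $Z$. For $y\notin B$ and $x,x'\in Z$,
$$\ell_{x'}(y)-\ell_x(y)\le6L\|y-x\|\le N\Phi_\eta(y-x).$$
Hence $f_-\le f_+$ everywhere.

Let $\mathcal F$ be the family of real functions below $f_+$ that satisfy (4) on $\mathbb R^n$ with constant $12\sigma$, and let $g=\sup\mathcal F$. Then $g\in\mathcal F$ and $g\ge f_-$, so $g=f$ on $Z$. For $z\in\mathbb R^n$ and $t\in[0,1]$, the function
$$y\mapsto t\,g(y+(1-t)z)+(1-t)\,g(y-tz)-12N\,t(1-t)\|z\|\,\eta(\|z\|)$$
belongs to $\mathcal F$, and is therefore at most $g$. This says that $-g$ satisfies (4) with modulus $\eta$. By Lemma 5(a) and (S), $g$ is $C^{1,\eta}$.

For the global statement, take a locally finite smooth partition of unity $(\chi_i)_{i\ge1}$ on $U$, each $\chi_i$ being supported in a ball $B[x_0,\rho]$ as above. Construct $g_i$ on that ball with $2^{-i}\delta$ in place of $\delta$, and put $g=\sum\chi_ig_i$. Then $g\in C^{1,\eta}(U)$ and $|\{f\ne g\}|<\delta$. The Taylor remainder of $\chi_ig_i$ between $x$ and $y$ equals $\chi_i(x)$ times that of $g_i$, up to a locally uniform term $O(\|y-x\|^2)$. Since $\chi_i\ge0$, the function $g$ satisfies (6) locally, so it is $\omega$-weakly convex. $\square$

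To treat singular sets we need Theorem 9 for maps defined on arbitrary sets. This is provided by the following lemma, whose proof follows the method of Minty [17].

**Lemma 12 (extension)** *Let $D\subset\mathbb R^d$ have diameter at most $1$, and let $p:D\to\mathbb R^d$ be bounded and satisfy (5) on $D$. Then $p$ extends to an $\omega$-hypomonotone map on $\mathbb R^d$.*

**Proof.** Set
$$\psi(t)=\sum_{k:\ r_k>0}2^kr_k^2\big(1-e^{-t^2/r_k^2}\big).$$
Let $r_{k+1}<t\le r_k$. By (7), the $k$-th term is at least $2^kt^2/2\ge t\omega(t)/4$. The terms of index $i\le k$ add up to at most $2^{k+1}t^2\le2t\omega(t)$. The others add up to at most $\sum_{i>k}s_ir_i\le2t\omega(t)$. Thus $t\omega(t)/4\le\psi(t)\le4t\omega(t)$ on $[0,1]$.

Let $\|p\|\le M$ on $D$. It suffices to extend $p$ while preserving this bound and the inequality
$$\langle p(u')-p(u),u'-u\rangle\ge-4\sigma\psi(\|u'-u\|).$$
By Zorn's lemma, we only need to add one new point $u$ to the domain. By compactness of $B[0,M]$, we only need to satisfy the constraints coming from finitely many pairs $(u_i,p_i)$.

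Let $(\lambda_i)$ be convex weights and $\bar p=\sum\lambda_ip_i$. Positive definiteness of the Gaussian kernel, applied to the measure $\sum\lambda_i\delta_{u_i}-\delta_u$, gives
$$\tfrac12\sum_{i,j}\lambda_i\lambda_j\psi(\|u_i-u_j\|)\le\sum_i\lambda_i\psi(\|u_i-u\|).$$
Consequently,
$$\sum_i\lambda_i\langle\bar p-p_i,u-u_i\rangle=\tfrac12\sum_{i,j}\lambda_i\lambda_j\langle p_i-p_j,u_i-u_j\rangle\ge-4\sigma\sum_i\lambda_i\psi(\|u_i-u\|).$$
The minimax theorem now provides a single $q\in B[0,M]$ with $\langle q-p_i,u-u_i\rangle\ge-4\sigma\psi(\|u-u_i\|)$ for all $i$. $\square$

**Theorem 13 (singular sets)** *Let $\eta$ be admissible for $\omega$, let $T$ be $\omega$-hypomonotone on $U$, and let $1\le d\le n-1$. Then $\Sigma_d(T)$ is $C^{1,\eta}$-rectifiable.*

**Proof.** We may work on a ball of diameter at most $1$ on which (5) holds with $\sigma=1$ and all values have norm at most $1$. Replacing the values by their convex hulls affects neither (5) nor $\Sigma_d(T)$.

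Let $x\in\Sigma_d(T)$. For some splitting $\mathbb R^n=\mathbb R^d\times\mathbb R^{n-d}$ of the coordinates, the projection of $T(x)$ on $\mathbb R^{n-d}$ has nonempty interior. So it contains the points $q+\delta e$, with $e\in\{0,\pm e_1,\dots,\pm e_{n-d}\}$, for some rational $q$ and $\delta>0$. By countability, it suffices to treat a set $E$ of points sharing the splitting, $q$ and $\delta$, and such that $\omega(\operatorname{diam}E)\le\delta/(2\sqrt n)$.

For $x\in E$ choose $(p_e(x),q+\delta e)\in T(x)$. For $x=(u,v)$ and $x'=(u',v')$ in $E$, inequality (5) reads
$$\langle p_{e'}(x')-p_e(x),u'-u\rangle+\delta\langle e'-e,v'-v\rangle\ge-\|x'-x\|\,\omega(\|x'-x\|).\tag{14}$$
We use (14) three times.

First, take $e=0$ and choose $e'$ with $\langle e',v'-v\rangle\le-\|v'-v\|/\sqrt n$. This gives $\|v'-v\|\le(1+4\sqrt n/\delta)\|u'-u\|$. So, as in the classical argument for monotone operators [21], $E$ is the graph of a Lipschitz map $\varphi$ over a set $D\subset\mathbb R^d$. We regard the $p_e$ as functions on $D$. The right-hand side of (14) is at least $-C\|u'-u\|\,\omega(\|u'-u\|)$.

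Second, take $e'=e$. This shows that each $p_e$ satisfies (5) on $D$. By Lemma 12 and Theorem 9, $D$ is the union of a null set and of the sets
$$D_N=\{u\in D:\ \|p_e(u')-p_e(u)\|\le N\eta(\|u'-u\|)\ \text{ for all }u'\in D\text{ and all }e\},\qquad N\in\mathbb N.$$
The graph of $\varphi$ over the null set is $\mathcal H^d$-null.

Third, take $(e',e)=(e_i,0)$ and then $(e',e)=(0,e_i)$. With $G_i=(p_0-p_{e_i})/\delta$, and using Lemma 5(a), we obtain
$$|\varphi_i(u')-\varphi_i(u)-\langle G_i(u),u'-u\rangle|\le C_N\|u'-u\|\,\eta(\|u'-u\|)\qquad(u,u'\in D_N).$$
Also, $G_i$ has modulus of continuity $2N\eta/\delta$ on $D_N$. By (W), the graph of $\varphi$ over $D_N$ lies in the graph of a $C^{1,\eta}$ map. $\square$

### 3.4 Classification

All our counterexamples come from one construction on the line. It produces $C^1$ functions, so the loss of smoothness does not require kinks.

**Lemma 14** *Let $J$ be an infinite set of indices with $r_k>0$, such that*
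$$k'\ge k+6\quad\text{and}\quad s_{k'}\le s_k/64\qquad\text{whenever }k<k'\text{ belong to }J.\tag{15}$$
*For $k\in J$, let $0<\tau_k\le r_k/32$, $\theta_k\in\mathbb R$ and $A_k=\theta_k+r_k\mathbb Z+[-\tau_k,0]$. Then there is an $\omega$-weakly convex function $\varphi\in C^1(\mathbb R)$ such that*
$$\varphi(x+h)-\varphi(x)-\varphi'(x)h\ge s_kh/4\qquad(k\in J,\ x\in A_k,\ 4\tau_k\le h\le5\tau_k).\tag{16}$$

**Proof.** Let $g_k$ be the $r_k$-periodic function that rises linearly from $0$ to $s_k$ on $[\theta_k,\theta_k+\tau_k]$ and falls linearly to $0$ on $[\theta_k+\tau_k,\theta_k+r_k]$. The series $g=\sum_{k\in J}g_k$ converges uniformly. Let $\varphi$ be a primitive of $g$.

For $0<t\le1$ we have
$$g_k(x+t)-g_k(x)\ge-\min\{2^{k+1}t,\ s_k\}.\tag{17}$$
Use the first bound when $r_k\ge t$ and the second when $r_k<t$. By (7) and (15) both sums are dominated by geometric series, and $g(x+t)-g(x)\ge-6\omega(t)$. Hence $\varphi$ satisfies (6) locally and is $\omega$-weakly convex.

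Let $k,x,h$ be as in (16). Then $g_k(x)\le s_k/31$, while $g_k\ge27s_k/31$ on $[x+2\tau_k,x+h]$, which is at least half of $[x,x+h]$. Since $g_k\ge0$, the mean of $g_k-g_k(x)$ over $[x,x+h]$ is at least $25s_k/62$. By (15) and (17), the indices below $k$ together contribute at least $-s_k/63$ to the mean of $g-g(x)$, and so do the indices above $k$. This proves (16). $\square$

**Proposition 15** *If $\eta$ is not admissible for $\omega$, there is an $\omega$-weakly convex function $\varphi\in C^1(\mathbb R)$ such that:*

*(a) the expansion (2) fails for $\varphi$ at almost every point;*

*(b) every $C^{1,\eta}$ function on an interval coincides with $\varphi$ only on a null set.*

**Proof.** All $r_k$ are positive, and the series (8) diverges for every $c>0$.

*Choice of the scales.* Group the indices into the finite blocks $\{k:\ 2^{-j-1}<s_k\le2^{-j}\}$. If $l$ is the largest element of a block, then $s_k\le2s_l$ and $1/r_k\le2^{k-l}/r_l$ on that block. So the block contributes at most $2\eta^{-1}(2cs_l)/r_l$ to (8). Consequently (8) still diverges for every $c$ when restricted to the set $J_0$ of these largest elements. We can then choose $c_k\to0$ with $\sum_{k\in J_0}\eta^{-1}(c_ks_k)/r_k=\infty$.

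Keeping every seventh element of $J_0$, from a suitable starting point, preserves this divergence and yields a set $J$ satisfying (15). Put $\tau_k=\min\{\eta^{-1}(c_ks_k),\ r_k/32\}$. Then
$$\sum_{k\in J}\tau_k/r_k=\infty,\qquad\eta(5\tau_k)=o(s_k).\tag{18}$$

*Choice of the phases.* Take the $\theta_k$ independent and uniformly distributed in $[0,r_k]$. For fixed $x$, the events $\{x\in A_k\}$ are independent and have probabilities $\tau_k/r_k$. By the second Borel–Cantelli lemma and Fubini's theorem, we can fix the phases so that almost every $x$ lies in infinitely many $A_k$. Let $\varphi$ be given by Lemma 14. Then (a) follows from (16) and (18).

To prove (b), suppose that a $C^{1,\eta}$ function coincides with $\varphi$ on a set $Z$ of positive measure. Take a density point $x\in Z$ lying in infinitely many $A_k$. The two functions have the same derivative at $x$. So the left-hand side of (16) is $O(h\eta(h))$ for $x+h\in Z$. For large $k$, the set $Z$ meets $[x+4\tau_k,x+5\tau_k]$, and this contradicts (16) and (18). $\square$

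**Theorem 16 (characterization)** *Let $n\ge1$, and let $\omega$ and $\eta$ be moduli. The following are equivalent:*

*(i) $\eta$ is admissible for $\omega$;*

*(ii) every $\omega$-hypomonotone operator on $\mathbb R^n$ is $\eta$-calm almost everywhere;*

*(iii) every $\omega$-weakly convex function on $\mathbb R^n$ satisfies (2) almost everywhere;*

*(iv) every $\omega$-weakly convex function on $\mathbb R^n$ coincides with $C^{1,\eta}$ functions outside sets of arbitrarily small measure.*

*For each $d$ with $1\le d\le n-1$, they are also equivalent to:*

*(v) $\Sigma_d(\partial f)$ is $C^{1,\eta}$-rectifiable for every $\omega$-weakly convex function $f$ on $\mathbb R^n$.*

*For the class $LC^{1,\alpha}$ with $0<\alpha<1$, condition (i) is the integral test (3).*

**Proof.** By Theorems 9, 11 and 13, (i) implies all the other assertions. We already noted that (ii) implies (iii). Suppose that (i) fails, and take $\varphi$ from Proposition 15. By Fubini's theorem, $f(x)=\varphi(x_1)$ violates (iii) and (iv).

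For (v), define on $\mathbb R^d\times\mathbb R^{n-d}$
$$f(u,v)=\max\{\varphi(u_1),v_1\}+|v_2|+\dots+|v_{n-d}|.$$
This function is $\omega$-weakly convex, and $\Sigma=\Sigma_d(\partial f)$ is the graph of the $C^1$ map $u\mapsto(\varphi(u_1),0,\dots,0)$. Suppose that a $d$-dimensional $C^{1,\eta}$ submanifold $\Sigma'$ meets $\Sigma$ in a set of positive $\mathcal H^d$-measure. At a density point of this set the two tangent spaces coincide. Near that point, $\Sigma'$ is therefore the graph of a $C^{1,\eta}$ map of $u$, by the inverse function theorem. The first component of this map equals $\varphi(u_1)$ on a set of positive measure. By Fubini's theorem, this contradicts Proposition 15(b). So (v) fails.

The last assertion is Lemma 5(b). $\square$

**Remark 17 (decomposable functions)** In [9, Remark 12] it is asked whether every $LC^{1,\alpha}$ function is locally the sum of a convex function and a $C^{1,\alpha}$ function. Such decompositions are known to fail in general (see [8, Section 2.1]). Proposition 15 gives a much stronger failure. Take $\omega(t)=\eta(t)=t^\alpha$ with $0<\alpha<1$. Since convex functions have the $C^{1,1}$ Lusin property, the function $\varphi\in C^1\cap LC^{1,\alpha}$ coincides with any such sum only on a null set.

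Below the critical order, the exceptional set has smaller dimension. For convex functions the corresponding bound appears in [7].

**Proposition 18** *Let $0<\beta<\alpha<1$ and $f\in LC^{1,\alpha}$. The set of points where (2) fails with $\eta(t)=t^\beta$ has Hausdorff dimension at most $n-1+\beta/\alpha$. Equality holds for some $f\in C^1\cap LC^{1,\alpha}$ on $\mathbb R^n$.*

**Proof.** Let $T=\partial f$, in the setting of Corollary 8. For small $t=2^{-j}$, put $r=t^{\beta/\alpha}\ge t$ and
$$F_j=\{x\in B[x_0,\rho]:\ \operatorname{osc}_T(x,t)>(K+2)t^\beta\}.$$
The operator $S=T+r^{\alpha-1}I$ is $r^\alpha$-monotone on $B$, and $\operatorname{diam}S(B)=O(r^{\alpha-1})$. On $F_j$ we have $\operatorname{osc}_S(x,t)>Kr^\alpha$. By Theorem 7, a $3Kt$-separated subset of $F_j$ has at most $Ct^{1-n}/r=Ct^{-(n-1+\beta/\alpha)}$ points. Every point of $B[x_0,\rho]$ where (2) fails belongs to infinitely many $F_j$. This gives the upper bound.

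For equality, apply Lemma 14 with $\theta_k=0$, $\tau_k=r_k^{\alpha/\beta}/k$ and a sufficiently sparse set $J=\{k_1<k_2<\dots\}$ with $k_{j+1}/k_j\to\infty$. Since $\tau_k^\beta=o(s_k)$, the expansion fails for $\varphi$ on $A=\bigcap_jA_{k_j}$. Each component of $A_{k_{j-1}}$ contains at least $m_j=\lfloor\tau_{k_{j-1}}/(2r_{k_j})\rfloor\ge2$ components of $A_{k_j}$, separated by gaps of length at least $r_{k_j}/2$. The standard estimate for Cantor sets [11, Example 4.6] gives
$$\dim A\ge\liminf_{j\to\infty}\frac{\ln(m_2\cdots m_{j-1})}{-\ln(m_jr_{k_j}/2)}=\frac\beta\alpha.$$
It remains to take $f(x)=\varphi(x_1)$, for which (2) fails on $A\times\mathbb R^{n-1}$. $\square$

The following table shows how the loss varies between $LC^2$ and $LC^1$. Here $\gamma\ge0$. The second and fourth moduli are those of the examples in [9, Propositions 14 and 13].

| One-sided modulus $\omega(t)$ | Modulus $\eta(t)$ | Expansion (2) guaranteed almost everywhere |
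|---|---|---|
| $t$ | $\omega(t)$ | yes |
| $t\ln\frac1t$ | $\omega(t)\,(\ln\ln\frac1t)^\gamma$ | if and only if $\gamma>1$ |
| $t^\alpha$, $0<\alpha<1$ | $\omega(t)\,(\ln\frac1t)^\gamma$ | if and only if $\gamma>\alpha$ |
| $1/\ln\frac1t$ | $\omega(t)$ | yes |

In the first row the sum (8) has finitely many terms. In the second, $\ln(1/r_k)$ is comparable to $2^k$, so the $k$-th term of (8) is comparable to $k^{-\gamma}$. The third row is (3). In the fourth, $\omega^{-1}(s_k/2)=r_k^2$ for large $k$, so (8) holds with $c=1/2$.
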